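\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\VNS}{V_{\mathrm{NS}}}
\newcommand{\VJK}{V_{\mathrm{JK}}}
\newcommand{\VSJ}{V_{\mathrm{SJ}}}
\newcommand{\hmu}{\widehat{\mu}}

\title{Jackknife Estimators for Sobol' Indices: A Short Proof of the
Canonical Rate, Exact Variance, and Budget Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The numerator of a Sobol' index is the variance of a conditional expectation.
Zhang and Chen recently introduced a split jackknife estimator of this
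quantity and showed that, under crude Monte Carlo, its mean squared error is
$\cO(T^{-1})$ for a budget of $T$ model evaluations. This note gives a short,
self-contained proof of their bias and variance theorem. A classical identity
writes the estimator as a sum of three uncorrelated terms, from which its mean
and variance follow exactly for all sample sizes. This identifies the
constants in the theorem, as well as the degenerate case in which they are not
both positive. A similar calculation recovers their result on standard nested
simulation and shows that their unbiased jackknife estimator, reported to
converge at rate $T^{-2/3}$, also attains the rate $T^{-1}$.

\smallskip\noindent\textbf{Keywords:} Sobol' Index, Nested Simulation,
Jackknife, U-Statistic, Convergence Rate
\end{abstract}

\section{Introduction}

Sobol' indices measure the share of a model's output variance that is
explained by a group of its inputs \citep{sobol}. The difficult part of
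computing one is the numerator $V$, the variance of the conditional mean of
the output given that group. Pick--freeze methods estimate $V$ as the
covariance of two outputs that share the inputs in the group \citep{janon}.
With $T$ model evaluations, their mean squared error (MSE) has the canonical
order $T^{-1}$.

Nested simulation instead draws $K$ outer-level scenarios and averages $N$
inner-level outputs in each. The inner-level noise causes a bias of order
$N^{-1}$, which limits the MSE rate to $T^{-2/3}$. \citet{gordy} analyzed this
trade-off and reduced the bias by jackknifing over sections of the inner-level
sample, an approach developed further by \citet{liang}. For the target $V$,
\citet{sun} computed the variance of an unbiased analysis of variance (ANOVA)
estimator and showed that its optimal $N$ stays bounded. \citet{goda} obtained
unbiased estimators from the pick--freeze scheme, including the sample
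covariance of paired outputs.

\citet{zc} compared three estimators under crude Monte Carlo (CMC): the
standard nested simulation (NS) estimator, an unbiased jackknife (JK)
estimator, and a split jackknife (SJ) estimator, which is centered at the mean
of $J$ independent preliminary outputs. Their main result, Proposition~3 of
their paper, states that the SJ estimator has bias $\Var(\cY)/J$, where $\cY$
is the output, and variance
\begin{equation}\label{eq:zc}
cK^{-1}+dJ^{-2}+o(K^{-1})+o(J^{-2})
\end{equation}
for positive constants $c$ and $d$. The canonical rate follows by keeping $N$
fixed. Their proof conditions on the preliminary sample and expands the
conditional variance into variances and covariances of the uncorrected
estimator and its leave-one-section-out corrections. Moment inequalities then
give an upper bound of the form \eqref{eq:zc}. We know of no other proof.

In this note, we carry out the jackknife algebraically before taking any
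expectation. The leave-one-section-out terms disappear, and three uncorrelated
terms remain. Adding their variances gives \eqref{eq:zc} as an equality with
explicit constants and remainder, so there is nothing left to bound. We then
complete the CMC comparison by treating the NS and JK estimators together,
which corrects the rate reported for the latter.

The tools are not new. The relation between the jackknife and U-statistics is
classical \citep{mantel,efron}, and the orthogonality we use is the degree-two
case of the decomposition of \citet{hoeffding}. The closest earlier
calculation is that of \citet{sun}, who also separate each output into a
scenario effect and inner-level noise. The contribution here is to apply these
ideas to the estimators of Zhang and Chen. Our proofs invoke none of the cited
results.

Section~\ref{sec:review} fixes the notation and defines the estimators.
Section~\ref{sec:cmc} states the results and their consequences for budget
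allocation, and Section~\ref{sec:conclusion} concludes. All proofs are in
Appendix~\ref{app:proofs}.

\section{Review of Sobol' Indices and Nested Simulation Estimators}
\label{sec:review}

This section recalls the setting of \citet{zc}.

\subsection{Sobol' Indices}

Let $\cY=f(\bX)$ be the output of a model with random input vector $\bX$, and
let $\bX_{\cU}$ be the subvector indexed by a set $\cU$. As in their paper, we
assume $\E(\cY^4)<\infty$. Write $\mu$, $\sigma^2$, and $\mu_4$ for the mean,
variance, and fourth central moment of $\cY$, and define the random variables
\[
g\coloneqq\E(\cY\mid\bX_{\cU})-\mu,\qquad v\coloneqq\Var(\cY\mid\bX_{\cU}).
\]
The target is $V\coloneqq\E(g^2)$, the numerator of the Sobol' index
$V/\sigma^2$. We also put $W\coloneqq\E(v)=\sigma^2-V$.

\subsection{Nested Simulation and Jackknife Estimators}

Under CMC, one draws $K$ independent copies $\bX_{\cU,1},\dots,\bX_{\cU,K}$ of
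$\bX_{\cU}$. Given these scenarios, one draws independent outputs $\cY_{ij}$,
$1\le i\le K$, $1\le j\le N$, where $\cY_{ij}$ has the law of $\cY$ given
$\bX_{\cU}=\bX_{\cU,i}$. The outputs of each scenario are divided into
$I\ge2$ sections of equal size, so $N$ is a multiple of $I$. Let $L_i$ be the
mean of all outputs of scenario $i$, and let $L_{i,-l}$ be their mean with
section $l$ removed. Set $\bar L\coloneqq K^{-1}\sum_iL_i$. The law of total
variance gives
\[
\tau_N\coloneqq\Var(L_i)=V+W/N\le\sigma^2 .
\]

For $K\ge2$, the \textbf{NS} and \textbf{JK} estimators are
\begin{equation}\label{eq:nsjk}
\VNS\coloneqq\frac1{K-1}\sum_{i=1}^K(L_i-\bar L)^2,\qquad
\VJK\coloneqq I\,\VNS-\frac{I-1}{I}\sum_{l=1}^IV_{\mathrm{NS},-l},
\end{equation}
where $V_{\mathrm{NS},-l}$ is computed like $\VNS$ from
$L_{1,-l},\dots,L_{K,-l}$. Each costs $T=KN$ evaluations.

Let $\hmu$ be the mean of $J$ independent copies of $\cY$, drawn independently
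of everything above. The \textbf{SJ} estimator, which costs $T=J+KN$
evaluations, is
\begin{equation}\label{eq:sj}
\VSJ\coloneqq\frac1K\sum_{i=1}^K\left(I\,(L_i-\hmu)^2
-\frac{I-1}{I}\sum_{l=1}^I(L_{i,-l}-\hmu)^2\right).
\end{equation}

\section{Bias and Variance of the Estimators Under Crude Monte Carlo}
\label{sec:cmc}

Subsection~\ref{subsec:sj} contains the main result, on the SJ estimator.
Subsection~\ref{subsec:nsjk} covers the other two estimators.

\subsection{Split Jackknife Estimator}\label{subsec:sj}

The leading variance constant is
\begin{equation}\label{eq:c}
c_N\coloneqq\Var(g^2)+\frac{4\,\E(g^2v)}{N}+\frac{2I\,\E(v^2)}{(I-1)N^2}.
\end{equation}
Since $N\ge I\ge2$ and $g^2+v=\E[(\cY-\mu)^2\mid\bX_{\cU}]$, we have
$c_N\le\E[(g^2+v)^2]\le\mu_4$. The next statement is an exact form of
Proposition~3 of \citet{zc}. Appendix~\ref{app:sj} contains its proof.

\begin{proposition}\label{prop:sj}
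For all $J,K\ge1$, the SJ estimator has bias $\E(\VSJ)-V=\sigma^2/J$ and
variance
\begin{equation}\label{eq:sjvar}
\Var(\VSJ)=\frac{c_N}{K}+\frac{2\sigma^4}{J^2}
+\frac{4\sigma^2\tau_N}{JK}+\frac{\mu_4-3\sigma^4}{J^3}.
\end{equation}
In particular, the expansion \eqref{eq:zc} holds as $J,K\to\infty$, uniformly
in $N$ and $I$, with $c=c_N$ and $d=2\sigma^4$. Both constants are positive
unless, almost surely, $\cY$ is a function of $\bX_{\cU}$ and $|\cY-\mu|$ is
constant.
\end{proposition}

The exception is absent from the original statement, but it cannot be removed.
For instance, if $\cY$ is a fair random sign determined by $\bX_{\cU}$, then
$c_N=0$. The variance at $J=K$ is then $\cO(K^{-2})$, which rules out any
$c>0$. Note also that $c_N$ does not depend on $J$ or $K$. If $N\to\infty$ as
well, it may be replaced in \eqref{eq:zc} by its limit $\Var(g^2)$.

Proposition~\ref{prop:sj} gives the canonical rate without exception. Fix $N$,
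and let $T=J+KN\to\infty$ with $J/T\to\alpha\in[0,1)$ and $J^2/T\to\infty$.
The squared bias and the last three terms of \eqref{eq:sjvar} are $o(T^{-1})$,
so
\begin{equation}\label{eq:rate}
T\cdot\MSE(\VSJ)\longrightarrow\frac{Nc_N}{1-\alpha}.
\end{equation}
This covers the allocation of Zhang and Chen, in which $J$ is proportional to
$K$. It also shows that a vanishing share of the budget is enough for the
preliminary sample.

\subsection{Standard Nested Simulation and Unbiased Jackknife Estimators}
\label{subsec:nsjk}

The two results below share one proof, given in Appendix~\ref{app:nsjk}. The
first is Proposition~1 of \citet{zc}, where $\Var(g^2)$ is written as
$(\kappa-1)V^2$ with $\kappa$ the kurtosis of $g$.

\begin{proposition}\label{prop:ns}
The NS estimator has bias $\E(\VNS)-V=W/N$. As $K,N\to\infty$, its variance is
$\Var(\VNS)=K^{-1}\Var(g^2)+o(K^{-1})$.
\end{proposition}

When $W$ and $\Var(g^2)$ are positive, the leading MSE terms
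$W^2/N^2+N\Var(g^2)/T$ are smallest at $N=(2W^2T/\Var(g^2))^{1/3}$, where they
have order $T^{-2/3}$.

\begin{proposition}\label{prop:jk}
For all $K\ge2$, we have $\E(\VJK)=V$ and
\[
\frac{c_N}{K}\le\Var(\VJK)\le\frac{c_N}{K}+\frac{2\sigma^4}{K(K-1)} .
\]
\end{proposition}

Hence $T\cdot\MSE(\VJK)\to Nc_N$ for fixed $N$, which matches the best limit
in \eqref{eq:rate}. For $I=N=2$, the proof shows that $\VJK$ is the sample
covariance estimator of \citet{goda}.

Proposition~2 of \citet{zc} asserts instead that
$\Var(\VJK)=aK^{-1}+bN^{-2}+o(K^{-1})+o(N^{-2})$ with $a,b>0$. The
corresponding upper bound follows from Proposition~\ref{prop:jk}. Equality with
$b>0$ is impossible, because $N^2\Var(\VJK)\to0$ along $K=N^3$. The $N^{-2}$
term enters their proof through the second moment of
$\VNS-V_{\mathrm{NS},-l}$. It comes from the squared mean of this difference
and does not contribute to the variance. The rate $T^{-2/3}$ in their
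experiments is consistent with Proposition~\ref{prop:jk}, since they take $K$
of order $T^{2/3}$. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\caption{Bias, leading variance terms, and MSE of the three estimators under
CMC.}
\label{tab:summary}
\smallskip
\begin{tabular}{ccccc}
\hline
Estimator & Bias & Leading variance & Allocation & MSE\\ \hline
NS & $W/N$ & $\Var(g^2)/K$ & $N\asymp T^{1/3}$ & $\cO(T^{-2/3})$\\
JK & $0$ & $c_N/K$ & $N$ fixed & $\cO(T^{-1})$\\
SJ & $\sigma^2/J$ & $c_N/K+2\sigma^4/J^2$ & $N$ fixed, $J\asymp K$
 & $\cO(T^{-1})$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}

Jackknifing a squared mean replaces it by an average of products of distinct
section means. The SJ and JK estimators are therefore averages of pick--freeze
estimators over pairs of sections. This explains why neither needs a growing
inner-level sample, and why the canonical rate does not depend on sample
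splitting.

We have not treated the separate results of \citet{zc} on Latin hypercube
sampling. The algebraic identity holds for any sampling design, but our moment
calculations use the independence provided by CMC.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs in Section \ref{sec:cmc}}\label{app:proofs}

Adding a constant to $f$ changes none of the estimators, so we assume $\mu=0$.
We write $\avg$ for the arithmetic mean over the indicated indices. Let
$Z_{il}$ be the mean of section $l$ of scenario $i$, and put
\[
U_i\coloneqq\avg_{l<m}Z_{il}Z_{im},\qquad \bar U\coloneqq\avg_iU_i .
\]
Throughout, $g$ and $v$ are evaluated at the first scenario. Every quadratic
expression in the outputs is square integrable because $\E(\cY^4)<\infty$.

\subsection{Auxiliary Lemma}

\begin{lemma}[Jackknife of a quadratic form]\label{lem:jack}
Let $B$ be a symmetric bilinear form on a real vector space, and let
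$q(z)\coloneqq B(z,z)$. For any vectors $z_1,\dots,z_I$ with sum $s$,
\[
I\,q\Bigl(\frac sI\Bigr)-\frac{I-1}{I}\sum_{l=1}^I
q\Bigl(\frac{s-z_l}{I-1}\Bigr)=\avg_{l<m}B(z_l,z_m).
\]
\end{lemma}

\begin{proof}
Since $\sum_lq(s-z_l)=(I-2)q(s)+\sum_lq(z_l)$, the left-hand side multiplied
by $I(I-1)$ equals $q(s)-\sum_lq(z_l)=2\sum_{l<m}B(z_l,z_m)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sj} in Subsection \ref{subsec:sj}}
\label{app:sj}

\begin{proof}
Apply Lemma~\ref{lem:jack} to each summand of \eqref{eq:sj}, with $q(z)=z^2$
and $z_l=Z_{il}-\hmu$. This gives
\begin{equation}\label{eq:three}
\VSJ=\avg_i\,\avg_{l<m}\,(Z_{il}-\hmu)(Z_{im}-\hmu)
=\bar U-2\hmu\bar L+\hmu^2 .
\end{equation}
Here $\hmu$ is independent of $(\bar U,\bar L)$, and $\E(\hmu)=\E(\bar L)=0$.
Thus the first and last terms are independent, and
$\E(\hmu\bar L)=\E(\hmu\bar L\bar U)=\E(\hmu^3\bar L)=0$. The three terms are
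therefore uncorrelated, and
\begin{equation}\label{eq:moments}
\E(\VSJ)=\E(U_1)+\frac{\sigma^2}{J},\qquad
\Var(\VSJ)=\frac{\Var(U_1)}{K}+4\,\frac{\sigma^2}{J}\,\frac{\tau_N}{K}
+\Var(\hmu^2).
\end{equation}
Expanding the fourth power gives $J^4\,\E(\hmu^4)=J\mu_4+3J(J-1)\sigma^4$, so
$\Var(\hmu^2)=2\sigma^4/J^2+(\mu_4-3\sigma^4)/J^3$.

To find the moments of $U_1$, write $Z_{1l}=g+e_l$, so that
\[
U_1=g^2+2g\avg_le_l+\avg_{l<m}e_le_m .
\]
Given $\bX_{\cU,1}$, the $e_l$ are independent with mean zero and variance
$Iv/N$. The variables $e_l$ and $e_le_m$ $(l<m)$ are then all conditionally
centered and pairwise uncorrelated. Hence
\[
\E(U_1\mid\bX_{\cU,1})=g^2,\qquad
\Var(U_1\mid\bX_{\cU,1})=\frac{4g^2v}{N}
+\frac{2}{I(I-1)}\Bigl(\frac{Iv}{N}\Bigr)^2 ,
\]
and so
\begin{equation}\label{eq:U}
\E(U_1)=V,\qquad\Var(U_1)=c_N .
\end{equation}
Substitution in \eqref{eq:moments} proves both formulas. Since
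$\tau_N\le\sigma^2$, the last two terms of \eqref{eq:sjvar} are $o(K^{-1})$
and $o(J^{-2})$, uniformly in $N$ and $I$.

Finally, by \eqref{eq:c}, $c_N=0$ exactly when $v=0$ and $g^2$ is constant
almost surely. This is the stated exception, and it includes the case
$\sigma=0$.
\end{proof}

\subsection{Proof of Propositions \ref{prop:ns} and \ref{prop:jk} in
Subsection \ref{subsec:nsjk}}\label{app:nsjk}

\begin{proof}
The sample variance on $\mathbb{R}^K$ is the quadratic form of the sample
covariance
\[
B(x,y)=\avg_ix_iy_i-\avg_{i<k}\tfrac12(x_iy_k+x_ky_i).
\]
Lemma~\ref{lem:jack} with $z_l=(Z_{1l},\dots,Z_{Kl})$ gives
$\VJK=\avg_{l<m}B(z_l,z_m)$. Both estimators in \eqref{eq:nsjk} thus have the
form $\avg_iA_i-\avg_{i<k}H_{ik}$, where
\[
\text{NS:}\quad A_i=L_i^2,\quad H_{ik}=L_iL_k;\qquad\qquad
\text{JK:}\quad A_i=U_i,\quad H_{ik}=\avg_{l\ne m}Z_{il}Z_{km}.
\]
In either case, integrating $H_{ik}$ over scenario $i$ and its outputs gives
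zero, and likewise for scenario $k$. So $H_{ik}$ is centered and uncorrelated
with every $A_j$ and with every other $H_{i'k'}$, $i'<k'$, since each of these
omits scenario $i$ or scenario $k$. The $A_i$ are independent and identically
distributed. The estimator therefore has mean $\E(A_1)$ and variance
\[
\frac{\Var(A_1)}{K}+\frac{2\,\E(H_{12}^2)}{K(K-1)} .
\]
Moreover, $H_{12}$ is an average of products $\cY_{1j}\cY_{2j'}$, each with
second moment $\sigma^4$. By convexity, $\E(H_{12}^2)\le\sigma^4$.

Proposition~\ref{prop:jk} now follows from \eqref{eq:U}. For the NS estimator,
$\E(A_1)=\tau_N=V+W/N$. Expanding the fourth power conditionally on
$\bX_{\cU,1}$ gives
\[
\E[(L_1-g)^4]=\frac{N\,\E[(\cY_{11}-g)^4]+3N(N-1)\,\E(v^2)}{N^4}
\longrightarrow0\qquad(N\to\infty).
\]
Hence $\Var(A_1)=\Var(L_1^2)\to\Var(g^2)$, which proves
Proposition~\ref{prop:ns}.
\end{proof}

\end{document}
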